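# The Exact Power of Reliable Selection of Conditional Average Treatment Effect Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reliable selection seeks the candidates on which a black-box predictor of the conditional average treatment effect (CATE) errs by less than a tolerance $c$, with the false discovery rate (FDR) at most $\alpha$. We determine the asymptotically optimal power over all procedures, including its constant, in Hölder models. The result covers randomized trials of any smoothness, and observational studies with arbitrarily rough nuisances when the CATE has smoothness at least $d/4$. The optimal power is a staircase in the sample size. There are explicit thresholds $n_2(c)\ll n_4(c)\ll\cdots$, all polynomially below the cost of estimating the CATE. Between $n_r(c)$ and $n_{r+2}(c)$, the optimum is given by the Chebyshev–Markov bound from the first $r$ moments of the prediction error. Below $n_2(c)$, no procedure beats a coin toss. We attain every step by a procedure with finite-sample FDR control. For CATE smoothness at least $d/4$, exact knowledge of the conditional variance of the pseudo-outcome improves no step.

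## 1 Introduction

A treatment effect model is often much more accurate than its user can verify. It may have been trained on a large external database, or it may benefit from structure that the user is unwilling to assume. The user holds a smaller reference sample and must decide for whom to rely on the model. This raises a basic question: *how many predictions can be certified from a sample that is too small to reproduce them?*

Lu, Chi and Zhang (2026) posed this task as *reliable selection*. A candidate is unreliable if $|\hat\tau(X)-\tau(X)|\ge c$, and the expected fraction of unreliable candidates among those selected must be at most $\alpha$. Conformal selection (Jin and Candès, 2023; Gui et al., 2024) would apply if these errors were observed. Lu et al. replace them with doubly robust proxies, subtract an estimated variance, and argue that this recovers the validity and power of an oracle.

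That argument fails: the resulting FDR can tend to one even with exact nuisances (Proposition 3.1). Estimating $\tau$ to accuracy $c$ is a valid alternative, and its minimax cost is known (Kennedy et al., 2024; Hou and Li, 2026; Liu and Neykov, 2026). But FDR control concerns only the *fraction* of large errors, so it may cost much less.

We show exactly how much less. Let the propensity score, control regression and CATE have smoothness $a$, $b$ and $s$ in dimension $d$. For even $r\ge2$, put $n_r(c)=c^{-\kappa_r}$, where

$$
\kappa_r=\max\left\{2+\Big(1-\frac1r\Big)\frac ds,\ \ 1+\Big(1-\frac1r\Big)\frac d{2s}+\frac d{2(a+b)}\right\}.\tag{1}
$$

The limit $\kappa_\infty$ is the exponent for estimating the CATE. When $n_r(c)\ll n\ll n_{r+2}(c)$, the first $r$ moments of the prediction error can be learned, and nothing else in the data improves the minimax power.

The paper makes three contributions.

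(i) We construct a procedure that denoises the first $r$ moments of the error. It controls FDR in finite samples for every bounded black box.

(ii) We prove that its limiting power is exactly optimal on the $r$th step. For $s\ge d/4$, this remains true against procedures that know the pseudo-outcome variance.

(iii) We show that, for regular error distributions, step $r$ falls short of the oracle by order $1/r$. A shortfall of $\eta$ therefore corresponds to $c^{-\kappa_\infty+\Theta(\eta)}$ observations.

## 2 Preliminaries and Problem Formulation

We observe $n$ i.i.d. reference units $(X_i,T_i,Y_i)$ and $m$ independent candidate covariates $X_{n+1},\dots,X_{n+m}$. All covariates have law $Q$ on $[0,1]^d$. Write

$$e(x)=\mathbb P(T=1\mid X=x),\qquad \mu_t(x)=\mathbb E[Y\mid X=x,T=t],\qquad \tau=\mu_1-\mu_0.$$

Under unconfoundedness, $\tau$ is the CATE. We write $\|\cdot\|_p$ for the $L^p(Q)$ norm and $\|\cdot\|_{H^s}$ for the Hölder norm, with derivatives of order $s-1$ Lipschitz when $s$ is an integer.

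**Assumption 2.1 (Model).** Fix $L>2$, $a>0$ and $s\ge b>0$. The law $Q$ has a density with values in $[1/L,L]$. The model $\mathcal P$ consists of all laws with covariate marginal $Q$ such that

$$|Y|\le1,\qquad 1/L\le e\le1-1/L,\qquad \|e\|_{H^a},\ \|\mu_0\|_{H^b},\ \|\tau\|_{H^s}\le L.$$

In a *trial*, $e$ is known and need not be smooth, and we put $a=\infty$ in (1).

We take $Q$ as known. Section 3.4 removes this requirement when the candidate pool is large.

**Problem formulation.** We are given a measurable black box $\hat\tau:[0,1]^d\to[-2,2]$ and a measurable score $g:[0,1]^d\to\{1,\dots,J\}$, such as a binned alignment score. Both are fixed independently of the data. The strata $\mathcal X_j=\{g=j\}$ have masses $\pi_j>0$. For a tolerance $c\in(0,1]$, let

$$\delta=\tau-\hat\tau,\qquad u=\delta/c,\qquad \mathcal H_0=\{i\le m:|u(X_{n+i})|\ge1\},$$

and let $\mathcal H_1$ contain the remaining candidates. A procedure is any randomized rule that returns a set $\mathcal S\subseteq\{1,\dots,m\}$. It may use the full covariates as well as the score.

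**Definition 2.2 (FDR, power and yield).**

$$\mathrm{FDR}=\mathbb E\frac{|\mathcal S\cap\mathcal H_0|}{|\mathcal S|\vee1},\qquad \mathrm{Power}=\mathbb E\frac{|\mathcal S\cap\mathcal H_1|}{|\mathcal H_1|\vee1},\qquad \mathrm{Yield}=\mathbb E\frac{|\mathcal S|}m.$$

Fix $\alpha\in(0,1)$. In asymptotic statements, $c\to0$ and $m\to\infty$ as $n\to\infty$. The quality of the black box is described by the law of its error in units of $c$.

**Definition 2.3 (Error profile).** Fix an even $r\ge0$. A *profile* $\boldsymbol\nu=(\nu_1,\dots,\nu_J)$ consists of laws on $\mathbb R$ with finite $r$th moments and no atoms at $\pm1$, such that $q_j=\nu_j((-1,1))$ is positive for some $j$. A sequence $P_n\in\mathcal P$ *has profile* $\boldsymbol\nu$ if, for each $j$, the law of $u(X)$ given $g(X)=j$ converges to $\nu_j$ weakly and in $r$th moment.

**Objective.** Subject to $\mathrm{FDR}\le\alpha$ throughout $\mathcal P$, maximize the limiting power or yield guaranteed over sequences with a given profile.

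## 3 Methodology: Moment-Denoised Selection (MDS)

### 3.1 Why Unit-Level Denoising Fails

Let $\phi$ be the doubly robust pseudo-outcome formed from the true nuisances,

$$\phi=\tau(X)+\frac{T\{Y-\mu_1(X)\}}{e(X)}-\frac{(1-T)\{Y-\mu_0(X)\}}{1-e(X)},$$

and let $V(x)=\mathrm{Var}(\phi\mid X=x)$. Lu et al. (2026) label a calibration unit unreliable when $\{(\hat\tau(X)-\phi)^2-\rho V(X)\}_+\ge c^2$. They pass these labels to conformal $p$-values and the Benjamini–Hochberg (BH) procedure.

**Proposition 3.1.** For every $\rho\in(0,1]$ and $\alpha\in(0,1)$, there are a trial, a fixed black box and a fixed tolerance for which this procedure has $\mathrm{FDR}\to1$, whatever the score.

*Proof.* Take $c=p<\min(\alpha,\rho/5)$, $e\equiv1/2$ and $\hat\tau\equiv2p$. Let $Y\sim\mathrm{Bernoulli}(p)$ be independent of $(X,T)$. Then $\tau=0$, so every candidate is unreliable.

Here $\phi=\pm2(Y-p)$ and $V=4p(1-p)$. If $Y=0$, then $(\hat\tau-\phi)^2\le16p^2\le\rho V$, and the unit is labeled reliable. Every conformal $p$-value is therefore at most $(1+\#\{Y_i=1\})/(1+n_{\rm cal})$, where the count runs over the calibration sample. This bound tends to $p<\alpha$, so BH eventually selects everyone. ∎

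The asymptotic FDR theorem of Lu et al. thus fails for a fixed black box. Its proof uses convergence of each proxy to the true error, whereas variance subtraction corrects only a conditional mean. We instead denoise population moments.

### 3.2 Stage 1: Denoised Moments

Fix an even $r\ge2$ and an integer $D$ at least as large as the finite members of $\{a,b,s\}$. For dyadic $t\le1$, let $\Pi_t$ be the $L^2(Q)$ projection onto functions that are polynomials of degree at most $D$ on each dyadic cube of side $t$. Denote its kernel by $K_t$. Put $\zeta=(n_r(c)/n)^{1/(4d)}$, and take the largest dyadic numbers

$$h\le\zeta c^{1/s},\qquad \varepsilon\le\zeta c^{1/(a+b)}.$$

Split the reference sample into $2r+1$ equal folds, discarding any remainder. On one fold, compute a histogram estimate $\hat e$ with dyadic bandwidth of order $n^{-1/(2d)}$, clipped to $[1/L,1-1/L]$. Set $\omega=1/\{\hat e(1-\hat e)\}$.

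The other folds form $r$ pairs, with empirical averages $\mathbb P_l$ and $\mathbb P_l'$. With $Z=Y-T\hat\tau(X)$, define

$$\tilde e_l(x)=\mathbb P_l[K_\varepsilon(x,X)T],\qquad \tilde\mu_l(x)=\mathbb P'_l[K_\varepsilon(x,X)Z],$$

$$\Psi_l(f)=\mathbb P_l\big[f(X)T\{Z-\tilde\mu_l(X)\}\big]-\mathbb P_l'\big[f(X)\tilde e_l(X)Z\big]+\int f\tilde e_l\tilde\mu_l\,dQ.$$

In a trial, use $\hat e=e$ and $\Psi_l(f)=\mathbb P_l[f(X)\{T-e(X)\}Z]$. Finally, for $1\le k\le r$, let

$$
\hat u_l(x)=\frac{\Psi_l(\omega K_h(x,\cdot))+\Pi_h\hat\tau(x)-\hat\tau(x)}c,\qquad \hat M_{jk}=\int_{\mathcal X_j}\hat u_1\cdots\hat u_k\,dQ.\tag{2}
$$

The target of $\hat M_{jk}$ is $M_{jk}=\int_{\mathcal X_j}u^k\,dQ$. Each $\hat u_l(x)$ may have diverging variance. Multiplying independent copies removes the bias caused by this noise, and integration averages out the fluctuations.

### 3.3 Stage 2: Moment Calibration and Selection

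Let $\Delta_n=C_0(n_r(c)/n)^\iota$, with the constants of Lemma 4.2. Put

$$p_n=Jr\sqrt{\Delta_n},\qquad \hat R=2\sqrt{\Delta_n}\Big(1+\sum_j\hat M_{jr}\Big).$$

We bound the unreliable fraction in stratum $j$ by

$$
\hat\ell_j=\sup\Big\{\nu(|\theta|\ge1):\ \Big|\pi_j\!\int\theta^kd\nu-\hat M_{jk}\Big|\le\hat R\ \text{ for }1\le k\le r\Big\}.\tag{3}
$$

The supremum is over laws on $\mathbb R$, and it is set to $1$ if none is feasible.

For selection probabilities $\chi\in[0,1]^J$ and weights $w_j\ge0$ with $\sum_j\pi_jw_j=1$, let

$$F_\ell(\chi)=\frac{\sum_j\pi_j\chi_j\ell_j}{\sum_j\pi_j\chi_j},\qquad G_w(\chi)=\sum_j\pi_j\chi_jw_j,$$

with $0/0=0$. Define

$$
\Phi(\ell,w,\alpha)=\sup\big\{\mathbb E\,G_w(\chi):\ \chi\text{ random},\ \mathbb E\,F_\ell(\chi)\le\alpha\big\}.\tag{4}
$$

Randomizing $\chi$ is needed for exact optimality under an FDR constraint (Nie and Wu, 2023). For $J=1$, the value is $\min(1,\alpha/\ell)$.

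> **Algorithm 1: MDS of order $r$ with weights $w$**
>
> 1. If $n<\max\{n_r(c),2r+1\}$ or $p_n\ge\alpha/2$, return $\varnothing$.
> 2. Compute the moments (2) and the bounds (3).
> 3. Draw $\chi$ from a feasible law that attains $\Phi(\hat\ell,w,\alpha-p_n)$ to within $1/n$.
> 4. Select each candidate in stratum $j$ independently with probability $\chi_j$.

MDS of order $0$ selects everyone with probability $\alpha$ and no one otherwise. We set $\kappa_0=0$ and $n_0(c)=1$.

### 3.4 Extension: Unknown Covariate Distribution

When $m\gg n^2$, set aside $\lceil n\sqrt m\rceil$ candidates. Let $\hat Q$ be the empirical law of their covariates together with the reference covariates. Run MDS with $\hat Q$ in place of $Q$, and select among the other candidates. This needs no smoothness of the covariate density (Proposition 4.6).

## 4 Theoretical Analysis

We first establish finite-sample validity, then the exact optimum, and then its distance from the oracle. The proofs are in Appendix B. The next assumption is used only for impossibility results, and says that the black box is itself a plausible CATE.

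**Assumption 4.1.** $|\hat\tau|\le1$, $\|\hat\tau\|_{H^s}<L$ and $\|\hat\tau\|_{H^b}<L$.

### 4.1 Finite-Sample FDR Control

**Lemma 4.2 (Accuracy of denoised moments).** There are $C_0,\iota>0$, depending only on $(d,a,b,s,L,r)$, such that for all $n\ge\max\{n_r(c),2r+1\}$, $P\in\mathcal P$, $j\le J$ and $1\le k\le r$,

$$\mathbb E|\hat M_{jk}-M_{jk}|\le C_0\big(n_r(c)/n\big)^\iota\,(1+\|u\|_r^r).$$

**Proposition 4.3 (Validity).** For all $n,m,c,\hat\tau,g,w$ and all $P\in\mathcal P$, MDS has $\mathrm{FDR}\le\alpha$.

### 4.2 The Exact Optimal Power

For a law $\nu$ with finite $r$th moment, the Chebyshev–Markov bound is

$$\ell_r(\nu)=\sup\Big\{\nu'(|\theta|\ge1):\ \int\theta^kd\nu'=\int\theta^kd\nu\ \text{ for }0\le k\le r\Big\}.$$

Given a profile, write $\ell_r=(\ell_r(\nu_j))_{j\le J}$ and $w^*_j=q_j/\sum_i\pi_iq_i$. Set

$$\mathrm{Yield}_r^*=\Phi(\ell_r,\mathbf 1,\alpha),\qquad \mathrm{Power}_r^*=\Phi(\ell_r,w^*,\alpha).$$

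**Theorem 4.4 (The power staircase).** Let $r\ge0$ be even and let $\boldsymbol\nu$ be a profile.

**(a)** Suppose $n/n_r(c)\to\infty$. Along every sequence with profile $\boldsymbol\nu$, MDS of order $r$ satisfies

$$\liminf\mathrm{Yield}\ge\mathrm{Yield}_r^*\ \text{ if }w=\mathbf1,\qquad \liminf\mathrm{Power}\ge\mathrm{Power}_r^*\ \text{ if }w=w^*.$$

**(b)** Suppose $n/n_{r+2}(c)\to0$ and Assumption 4.1 holds. Suppose also that $s\ge d/(2r+4)$, or that the first term attains the maximum defining $\kappa_{r+2}$. Consider any procedure with $\limsup_n\sup_{P\in\mathcal P}\mathrm{FDR}\le\alpha$. Then each of the bounds

$$\limsup\mathrm{Yield}\le\mathrm{Yield}_r^*,\qquad \limsup\mathrm{Power}\le\mathrm{Power}_r^*$$

holds along some sequence with profile $\boldsymbol\nu$.

**(c)** If $s\ge d/(2r+4)$, then (b) also holds for procedures that are given the true variance function $V$.

The smoothness condition in (b) holds for every $r$ if $s\ge d/4$, if $a+b\ge d/2$, or in a trial. In these cases the theorem gives the minimax power and yield at $n\asymp c^{-\gamma}$ for every $\gamma\in(0,\kappa_\infty)$ other than the jump points $\kappa_2,\kappa_4,\dots$.

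The competing procedure in (b) may know the profile. MDS attains the optimal yield without knowing it. For power, the profile enters only through the weights, which do not affect validity.

### 4.3 The Signal-to-Noise Barrier and the Distance to the Oracle

Since $\ell_0=\mathbf1$, we have $\mathrm{Power}_0^*=\alpha$. So when $n\ll n_2(c)$, a coin toss is optimal even if every $\nu_j$ is a point mass at zero. When $n\gg n_2(c)$, the same profile allows power one. For $s\ge d/4$, part (c) shows that no variance estimator can move this barrier or any later step.

Let $\ell_\infty(\nu)=\nu(|\theta|\ge1)$. Then $\Phi(\ell_\infty,w,\alpha)$ is the value for a score-based oracle that knows the unreliable fraction in each stratum. It is the randomized version of the benchmark in Lu et al. (2026).

**Proposition 4.5 (Distance to the oracle).** Suppose each $\nu_j$ has a bounded, compactly supported density that is bounded away from zero near $\theta=1$. If $\Phi(\ell_\infty,w,\alpha)<1$, then over even $r\ge2$,

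$$\Phi(\ell_\infty,w,\alpha)-\Phi(\ell_r,w,\alpha)\asymp1/r.$$

For such profiles the staircase has infinitely many strict increases. Since also $\kappa_\infty-\kappa_r\asymp1/r$, the power lost is of the same order as the saving in the sample size exponent.

**Proposition 4.6 (Unknown $Q$).** Suppose $r\ge2$, $n_r(c)\ll n\ll n_{r+2}(c)$ and $m/n^2\to\infty$. The procedure of Section 3.4 satisfies Theorem 4.4(a). Its FDR is at most $\alpha+o(1)$, uniformly over all $Q$ and $P$ allowed by Assumption 2.1.

## 5 A Worked Example

Take $d=4$, $s=2$, one stratum and $\alpha=0.05$. Let the profile be $N(0,t^{-2})$ with $t^2\ge3$, so that the tolerance is $t$ standard deviations of the error. Then

$$\ell_2=t^{-2},\qquad \ell_4=\frac2{(t^2-1)^2+2}.$$

These are Markov's and Cantelli's bounds for $\theta^2$. Both are attained by symmetric laws under which $\theta^2$ takes two values.

| Step $r$ | $0$ | $2$ | $4$ | Oracle ($\infty$) |
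|---|---|---|---|---|
| $\kappa_r$ in a trial | 0 | 3 | 3.5 | 4 |
| $\kappa_r$ when $a=b=1/2$ | 0 | 3.5 | 3.75 | 4 |
| Optimal power, $t=2$ | 0.05 | 0.20 | 0.275 | 1 |
| Optimal power, $t=3$ | 0.05 | 0.45 | 1 | 1 |

At $t=3$, the fourth moment raises power from $0.45$ to $1$, well before the CATE can be estimated. In this example, confounding leaves the estimation exponent unchanged but delays every finite jump.

## 6 Discussion and Limitations

Reliable selection is possible with polynomially fewer observations than CATE estimation. In that range, the optimal procedure estimates as many moments of the error as the sample allows and guards against the worst distribution consistent with them.

Several questions remain. We do not determine the power in the critical windows $n\asymp n_r(c)$. The converse is open when $s<d/(2r+4)$ and the second term of $\kappa_{r+2}$ dominates, which affects finitely many steps. The score has finitely many values, and the smoothness bounds are known. Finite-sample validity holds for errors of any size, but the power guarantee needs $\|\delta\|_r=O(c)$. The constants in MDS are conservative, and we make no claim about its performance in small samples.

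## Appendix A. Related Work

**Selective inference and FDR control.** Conformal selection calibrates on observed labels or risks (Jin and Candès, 2023; Gui et al., 2024; Bai and Jin, 2026). Barber (2020) and Lee and Barber (2021) show the limits of distribution-free inference on conditional means. Nie and Wu (2023) find the exact FDR tradeoff in the two-group model, and (4) is the analogous frontier. Here the least favorable fractions $\ell_r$ take the place of local false discovery rates.

**Heterogeneous treatment effects.** Kennedy et al. (2024) obtain the exponent $\kappa_\infty$ for pointwise estimation, and Liu and Neykov (2026) obtain it for global losses. Hou and Li (2026) prove the pointwise lower bound under uniform design. Munch and Gerds (2026) study sublevel probabilities of the CATE. Our functional $\Psi_l$ is a second-order correction in the style of Robins et al. (2008) and Newey and Robins (2018). Hiding an effect in correlated nuisance bumps comes from Robins et al. (2009) and Kennedy et al. (2024). Our version hides a prescribed distribution of effects while keeping $V$ fixed.

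**Moments and honest inference.** The first exponent in (1) is the rate for even $L_r$ norms in Gaussian noise. Both this rate and the use of moment-matched priors go back to Lepski et al. (1999); see also Carpentier (2013) and Kania et al. (2025). Cai et al. (2014) construct bands that cover a regression function at most points. The closest precedent for (3) is Armstrong et al. (2022), who control average coverage by maximizing over bias distributions with given moments. Theorem 4.4 identifies how many moments are available under confounding, and proves that the resulting bound is exactly optimal among all selection procedures.

## Appendix B. Proofs for Section 4

### B.1 Notation

Let $k_t(x,y)=t^{-d}$ if $x$ and $y$ lie in the same dyadic cube of side $t$, and $k_t(x,y)=0$ otherwise. The density bounds and the equivalence of norms on polynomials give, for every such cube $I$,

$$
t^d/C\le Q(I)\le Ct^d,\qquad |K_t|\le Ck_t.\tag{5}
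$$

Hence $\Pi_t$ is uniformly bounded on every $L^p(Q)$. Taylor's theorem gives $\|f-\Pi_tf\|_\infty\le Ct^p\|f\|_{H^p}$ for $p\le D$. Since dyadic cubes are nested,

$$
\int k_t(x,y)k_{t'}(y,x')\,dQ(y)\le Ck_{t\vee t'}(x,x').\tag{6}
$$

We also use one property of $\Phi$. If $\ell'\le\ell+\eta$ coordinatewise, with $\eta\ge0$, and $0<\alpha'\le\alpha$, then

$$
\Phi(\ell',w,\alpha')\ge\frac{\alpha'}{\alpha+\eta}\,\Phi(\ell,w,\alpha).\tag{7}
$$

To see this, keep a feasible $\chi$ with probability $\alpha'/(\alpha+\eta)$ and replace it by $0$ otherwise.

### B.2 Proof of Lemma 4.2

Let $\Delta_e=\|\omega e(1-e)-1\|_\infty$, which is bounded. Binomial tail bounds, a union bound over the histogram cells and the smoothness of $e$ give $\mathbb E\Delta_e\le Cn^{-\iota}$ for some $\iota>0$. Condition on the fold used for $\hat e$. The functions $\hat u_l$ are then i.i.d. Denote their mean by $\bar u$ and their covariance function by $\Gamma$.

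**Step 1: Bias.** Let $\mu=\mathbb E[Z\mid X]=\mu_0+e\delta$. Since $\mathbb E[TZ\mid X]-e\mu=e(1-e)\delta$,

$$\mathbb E\Psi_l(f)=\int f\,\{e(1-e)\delta+(e-\Pi_\varepsilon e)(\mu-\Pi_\varepsilon\mu)\}\,dQ.$$

The second term is absent in a trial. It follows that

$$c\bar u-\delta=(\Pi_h\tau-\tau)+\Pi_h\big[\{\omega e(1-e)-1\}\delta+\omega(e-\Pi_\varepsilon e)(\mu-\Pi_\varepsilon\mu)\big].$$

We have $\|e-\Pi_\varepsilon e\|_\infty\le C\varepsilon^a$ and $\|\mu-\Pi_\varepsilon\mu\|_r\le C(\varepsilon^b+\|\delta\|_r)$. By the choice of $h$ and $\varepsilon$,

$$\|\bar u-u\|_r\le C(\zeta^{a\wedge s}+\Delta_e)(1+\|u\|_r).$$

Hölder's inequality then gives, for $k\le r$,

$$
\Big|\int_{\mathcal X_j}\bar u^k\,dQ-M_{jk}\Big|\le C(\zeta^{a\wedge s}+\Delta_e)(1+\|u\|_r^r).\tag{8}
$$

**Step 2: Covariance.** The statistic $\Psi_l(f)$ is a two-sample U-statistic in observations $O,O'$, with kernel

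$$H_f=f(X)TZ-TZ'\Big[\{f(X)+f(X')\}K_\varepsilon(X,X')-\int fK_\varepsilon(\cdot,X)K_\varepsilon(\cdot,X')\,dQ\Big].$$

Put $f^*(x)=|f(x)|+\int k_\varepsilon(x,y)|f(y)|\,dQ(y)$. By (5) and (6), $\int k_\varepsilon(x,y)f^*(y)\,dQ(y)\le Cf^*(x)$, and

$$|H_f|\le C|f(X)|+C\{f^*(X)+f^*(X')\}k_\varepsilon(X,X').$$

Consequently,

$$|\mathbb E[H_f\mid O]|\le Cf^*(X),\qquad |\mathbb E[H_f\mid O']|\le C\{f^*(X')+\|f\|_1\},$$

$$\mathbb E|H_{f_1}H_{f_2}|\le C\varepsilon^{-d}\int f_1^*f_2^*\,dQ.$$

The covariance formula for two-sample U-statistics yields

$$|\mathrm{Cov}(\Psi_l(f_1),\Psi_l(f_2))|\le Cv\Big(\int f_1^*f_2^*\,dQ+\|f_1\|_1\|f_2\|_1\Big),\qquad v=\frac1n+\frac1{n^2\varepsilon^d}.$$

In a trial this holds directly with $v=1/n$. Taking $f_i=\omega K_h(x_i,\cdot)$ and using (6), we obtain

$$
|\Gamma|\le Cvc^{-2}(k_h+k_{h\vee\varepsilon}+k_1).\tag{9}
$$

**Step 3: Variance of the product.** By independence,

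$$\mathrm{Var}(\hat M_{jk})=\sum_{i=1}^k\binom ki\iint_{\mathcal X_j^2}\{\bar u(x)\bar u(y)\}^{k-i}\,\Gamma(x,y)^i\,dQ(x)\,dQ(y).$$

Let $U=1+|\bar u|$, so that $|\bar u|^{k-i}\le U^{r-i}$. For cubes $I$ of side $t$, let $U_I=\int_IU^r\,dQ$. Hölder's inequality on each cube gives

$$\iint\{U(x)U(y)\}^{r-i}k_t^i\,dQ\,dQ\le Ct^{-di+2di/r}\sum_IU_I^{2-2i/r}\le Ct^{-di(1-1/r)}\|U\|_r^{2r}.$$

The last step bounds one factor $U_I^{1-i/r}$ by $\|U\|_r^{r-i}$. It bounds the sum of the other factors by $t^{-di/r}\|U\|_r^{r-i}$, using concavity, and it uses $\|U\|_r\ge1$.

Every scale in (9) is at least $h$. Also, by (1),

$$vc^{-2}h^{-d(1-1/r)}\le C\zeta^{-2d}\,n_r(c)/n=C\{n_r(c)/n\}^{1/2}.$$

Hence $\mathrm{Var}(\hat M_{jk})\le C\{n_r(c)/n\}^{1/2}(1+\|u\|_r^r)^2$. Combine this with (8), average over $\hat e$, and use $n_r(c)\ge1$. ∎

### B.3 Proofs of Proposition 4.3 and Theorem 4.4(a)

Both claims are immediate for $r=0$, so let $r\ge2$.

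**Validity.** Suppose the algorithm passes its first line. By Markov's inequality, the event

$$\mathcal E=\Big\{|\hat M_{jk}-M_{jk}|\le\sqrt{\Delta_n}\,(1+\|u\|_r^r)\text{ for all }j,k\Big\}$$

has probability at least $1-p_n$. We have $\sum_jM_{jr}=\|u\|_r^r$ and $J\sqrt{\Delta_n}\le1/2$. So on $\mathcal E$,

$$
\sqrt{\Delta_n}\,(1+\|u\|_r^r)\le\hat R\le3\sqrt{\Delta_n}\,(1+\|u\|_r^r).\tag{10}
$$

The true law of $u(X)$ in stratum $j$ is then feasible in (3), and $\hat\ell_j$ bounds the true unreliable fraction.

Given the reference data, $\chi$ and the selected indices, the selected covariates are i.i.d. with law proportional to $\chi_{g(x)}\,dQ(x)$. On $\mathcal E$, the conditional mean of the false discovery proportion is therefore at most $F_{\hat\ell}(\chi)$. Thus $\mathrm{FDR}\le(\alpha-p_n)+p_n$. This proves Proposition 4.3.

**Lemma B.1.** If the first $r$ moments of laws $\nu^{(n)}$ converge to those of $\nu$, then $\limsup\nu^{(n)}(|\theta|\ge1)\le\ell_r(\nu)$.

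*Proof.* Suppose first that $\nu$ has more than $r/2$ support points. Its moment vector is then interior to the convex set of moment vectors. Otherwise a supporting hyperplane would give a nonzero, nonnegative polynomial of degree at most $r$ that vanishes on the support, and such a polynomial has at most $r/2$ real zeros. As a function of the moment vector, $\ell_r$ is concave and bounded, so it is continuous at interior points.

Otherwise, let $f$ be the monic polynomial whose roots are the at most $r/2$ atoms of $\nu$. The sequence is tight. Any weak limit has the same moments as $\nu$ through order $r-1$, and it integrates $f^2$ to zero by Fatou's lemma. It therefore equals $\nu$, and the portmanteau theorem applies. ∎

**Attainment.** Along a sequence with profile $\boldsymbol\nu$, we have $M_{jk}\to\pi_j\int\theta^kd\nu_j$ and $p_n\to0$. By (10) and Lemma B.1, $\hat\ell\le\ell_r+o(1)$ on $\mathcal E$. Inequality (7) gives

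$$\liminf\mathbb E\,G_w(\chi)\ge\Phi(\ell_r,w,\alpha).$$

The yield equals $\mathbb E\,G_{\mathbf1}(\chi)$. The reliable fraction in stratum $j$ tends to $q_j$, because $\nu_j$ has no atoms at $\pm1$. By the law of large numbers, the power equals $\mathbb E\,G_{w^*}(\chi)+o(1)$. ∎

### B.4 Two Lemmas for the Converse

Write $R=r+2$.

**Lemma B.2 (Least favorable laws).** Let $\nu$ have a finite $r$th moment and let $\eta\in(0,1)$. There are compactly supported laws $\nu^0,\nu^1$ whose moments agree through order $R-1$, such that

$$\mathrm{TV}(\nu^0,\nu)\le2\eta,\qquad \Big|\int\theta^r\,d(\nu^0-\nu)\Big|\le C_\nu\eta,\qquad \nu^1(|\theta|\ge1)\ge\ell_r(\nu)-2\eta.$$

*Proof.* By Richter's theorem (Richter, 1957), a finite measure can be replaced by a finitely supported one while preserving finitely many given integrals.

Apply this to the restriction of $\nu$ to a tail of mass at most $\eta$. We get a compactly supported law $\tilde\nu$ with the same first $r$ moments as $\nu$ and $\mathrm{TV}(\tilde\nu,\nu)\le\eta$. The same theorem gives a finitely supported law $\nu'$ with these moments and $\nu'(|\theta|\ge1)\ge\ell_r(\nu)-\eta$.

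Let $\mathsf U$ be uniform on $[-1/2,1/2]$ and put $\nu^0=(1-\eta)\tilde\nu+\eta\mathsf U$. Since $r+1$ is odd, there are $t$ with $|t|$ arbitrarily large for which

$$p=(1-\eta)\,t^{-(r+1)}\int\theta^{r+1}\,d(\tilde\nu-\nu')\ge0.$$

Let $f_t$ be the polynomial of degree at most $r+1$ with $\int\theta^kf_t\,d\mathsf U=pt^k$ for $0\le k\le r$ and $\int\theta^{r+1}f_t\,d\mathsf U=0$. As $|t|\to\infty$, $f_t\to0$ uniformly on $[-1/2,1/2]$. For large $|t|$,

$$\nu^1=(1-\eta)\nu'+(\eta-f_t)\mathsf U+p\,\mathrm{Dirac}_t$$

is a probability measure with the required properties. ∎

**Lemma B.3 (Moment matching).** For $|\theta|\le\bar\theta$, let $p_\theta=\prod_{i=1}^Np_{i,\theta}$ be a product of probability mass functions on finite sets. Suppose each value $p_{i,\theta}(y)$ is at least $1/C_1$. Suppose also that it is a polynomial in $\theta$ of degree at most $C_1$, whose $k$th coefficient has absolute value at most $C_1c^k$.

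Let $p^0,p^1$ be the mixtures of $p_\theta$ under laws $\nu^0,\nu^1$ on $[-\bar\theta,\bar\theta]$ whose moments agree through order $R-1$. Then, with $H$ the Hellinger distance and $C=C(C_1,\bar\theta,R)$,

$$H^2(p^0,p^1)\le C(c^2N)^R,\qquad \sup_{\theta,\theta'}\mathrm{TV}(p_\theta,p_{\theta'})\le Cc\sqrt N.$$

*Proof.* We may assume $N\ge1$ and $2\bar\theta c\sqrt N\le1/2$, since the claims are otherwise trivial. Fix $\theta_0\in[-\bar\theta,\bar\theta]$. For complex $z$, write

$$\mathcal L(z)=p_{\theta_0+z}/p_{\theta_0}=\sum_k\mathcal L_kz^k.$$

Under $p_{\theta_0}$, the factors of $\mathcal L(z)$ are independent with mean one. For $c|z|\le1$, each is within $Cc|z|$ of one. Hence $\mathbb E_{\theta_0}|\mathcal L(z)|^2\le\exp(Cc^2N|z|^2)$. Averaging over the circle $|z|=(c\sqrt N)^{-1}$ gives

$$\|\mathcal L_k\|_{L^2(p_{\theta_0})}\le C(c\sqrt N)^k.$$

Summing over $k\ge1$ at $z=\theta-\theta_0$ proves the second claim.

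In the difference of the two mixtures, the terms with $k<R$ cancel. Thus $\sum(p^0-p^1)^2/p_{\theta_0}\le C(c^2N)^R$. By Jensen's inequality,

$$H^2(p^0,p^1)\le\sum\frac{(p^0-p^1)^2}{p^0}\le\int\sum\frac{(p^0-p^1)^2}{p_{\theta_0}}\,d\nu^0(\theta_0)\le C(c^2N)^R.\qquad∎$$

### B.5 Proof of Theorem 4.4(b) and (c)

We build two priors on $\mathcal P$ that the data cannot distinguish. The first has approximately the given profile. The second has unreliable fractions close to $\ell_r$.

There are three cases.

- **Case I:** $s\ge d/(2R)$, and the first term attains $\kappa_R$.
- **Case II:** $s\ge d/(2R)$, and the second term is strictly larger.
- **Case III:** $s<d/(2R)$, and the first term attains $\kappa_R$.

Fix a small $\eta>0$. Apply Lemma B.2 in each stratum to obtain $\nu_j^0,\nu_j^1$, all supported in some $[-\bar\theta,\bar\theta]$. Constants $C$ may depend on $\eta$, but constants in $O(\eta)$ and $O(\sqrt\eta)$ do not. All $o(1)$ terms are for fixed $\eta$.

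**Step 1: The error function.** Let $A$ be a large constant. In this proof, $h$ denotes the smallest dyadic number with $h\ge Ac^{1/s}$. For each dyadic cube $I$ of side $h$, let $j(I)$ be a stratum of largest $Q$-mass in $I$. Writing $I(x)$ for the cube containing $x$, martingale convergence gives

$$
Q\{x:g(x)\ne j(I(x))\}\to0.\tag{11}
$$

Under prior $i\in\{0,1\}$, draw $\theta_I\sim\nu^i_{j(I)}$ independently. The rest of the construction is the same for both priors.

Choose a smooth $\psi$ with $0\le\psi\le1$, supported in $[\eta,1-\eta]^d$ and equal to one on $[2\eta,1-2\eta]^d$. Let $\psi_I$ be its rescaling to $I$. Call the image of $[3\eta,1-3\eta]^d$ the *plateau* of $I$. The complement of the plateaus has $Q$-mass $O(\eta)$.

In Cases I and III, set $\delta=c\sum_I\theta_I\psi_I$ and $\xi=\beta=0$.

**Step 2: Confounding in Case II.** Here

$$\frac d{a+b}>2+\Big(1-\frac1R\Big)\frac ds\ge\frac ds.$$

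The first inequality implies $d/(a+b)>\kappa_R$, and together they imply $a+b<s$. Set $\varepsilon=Ac^{1/(a+b)}$. Then

$$
\varepsilon=o(h),\qquad n\varepsilon^d\le Cc^{\iota'}\ \text{ for some }\iota'>0.\tag{12}
$$

Let $B$ be the tensor-product cardinal B-spline of order $D+2$. Let $B'$ be smooth, compactly supported, and equal to one on the support of $B$. Let $B''$ be smooth and compactly supported, with $\sum_{k\in\mathbb Z^d}B''(x-k)^2=1$. Write $B_k(x)=B(x/\varepsilon-k)$, and likewise $B_k'$ and $B_k''$. Set

$$\delta=c\sum_I\theta_I\tilde\psi_I,\qquad \tilde\psi_I=\sum_k\psi_I(\varepsilon k)B_k.$$

For large $n$, $\tilde\psi_I$ takes values in $[0,1]$, equals one on the plateau, and is supported inside $I$ at distance at least $\eta h/2$ from its boundary. Derivatives of a B-spline series are convex combinations of difference quotients of its coefficients. So the derivatives of $\tilde\psi_I$ of order $l\le D$ are bounded by $Ch^{-l}$.

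For each $k$ with $\psi_I(\varepsilon k)\ne0$ for some $I$, independently draw a pair of signs with law

$$\mathbb P(\lambda_k,\lambda_k'\mid\theta_I)=\frac14\Big\{1-\lambda_k\lambda'_k\,\frac{\theta_I\psi_I(\varepsilon k)}{2\bar\theta}\Big\}.$$

Draw further independent uniform signs $\lambda''_k$ for all $k\in\mathbb Z^d$. With $\gamma_a=\bar\theta^{1/2}c^{a/(a+b)}$ and $\gamma_b=\bar\theta^{1/2}c^{b/(a+b)}$, put

$$\xi=\gamma_a\sum_k\lambda_kB_k,\qquad \beta=\gamma_b\sum_k\lambda_k'B_k'+\frac\delta2\sum_k\lambda''_kB''_k.$$

Write $\mathbb E_\lambda$ for expectation over the signs given all $\theta_I$. Since $\gamma_a\gamma_b=\bar\theta c$ and $B_kB'_k=B_k$, at every point we have

$$
\mathbb E_\lambda\xi\beta=-\frac\delta2,\qquad \mathbb E_\lambda\xi^2=\gamma_a^2\sum_kB_k^2,\qquad \mathbb E_\lambda\beta^2=\gamma_b^2\sum_k(B_k')^2+\frac{\delta^2}4.\tag{13}
$$

Moments of $(\xi,\beta)$ of odd total degree vanish, because flipping all signs preserves their law.

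**Step 3: The observations.** Let $e_0=1/2$, or the known propensity in a trial. Write $t=2T-1$ and define

$$e=e_0+\xi/2,\qquad \tau=\hat\tau+\delta,\qquad \mu_T=\beta+t\tau/2.$$

If the derivatives of $f$ of each order $l\le D$ are bounded by $\gamma\varrho^{-l}$, where $\varrho\le1$, then $\|f\|_{H^p}\le C\gamma\varrho^{-p}$ for $p\le D$. Taking $A$ large therefore makes $\|\delta\|_{H^s}$, $\|\delta\|_{H^b}$, $\|\xi\|_{H^a}$ and $\|\beta\|_{H^b}$ as small as we wish. By Assumption 4.1, all smoothness and overlap constraints hold for large $n$.

In Case III, let $Y\in\{-1,1\}$ have mean $\mu_T$. In Cases I and II, let $\sigma^2=(1-\xi^2)/2$ and

$$\mathbb P(Y=\pm1\mid X,T)=\frac{\sigma^2+\mu_T^2\pm\mu_T}2,\qquad \mathbb P(Y=0\mid X,T)=1-\sigma^2-\mu_T^2.$$

Since $|\hat\tau|\le1$, these probabilities are at least $1/8-o(1)$. Both priors are thus supported on $\mathcal P$.

In Cases I and II, $Y$ has conditional variance $\sigma^2$, so

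$$V=\frac{\sigma^2}{e(1-e)}=\frac1{2e_0(1-e_0)}.$$

This function is the same for every draw. Revealing it gives no information, so the argument below proves (c) along with (b).

In Case II, the law of a single observation given its covariate does not depend on $\theta_I$ once the signs are averaged out. Indeed, that law is determined by $\mathbb E_\lambda(1+t\xi)=1$ and by the following two quantities, computed from (13):

$$\mathbb E_\lambda[(1+t\xi)\mu_T]=t\hat\tau/2,$$

$$\mathbb E_\lambda[(1+t\xi)(\sigma^2+\mu_T^2)]=\frac{1-\mathbb E_\lambda\xi^2}2+\gamma_b^2\sum_k(B'_k)^2+\frac{\hat\tau^2}4.$$

The last term arises as $\delta^2/4+\tau^2/4-\tau\delta/2$.

**Step 4: Independent blocks.** Condition on all covariates. Different cubes are then independent under either prior. In Cases I and III, call each reference observation a *block*. These blocks satisfy the hypotheses of Lemma B.3.

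In Case II, link two reference points in a cube if they are within distance $C_2\varepsilon$. Choose $C_2$ so large that unlinked points share no index $k$. Given $\theta_I$, the connected components are independent. Singletons carry no information about $\theta_I$, by Step 3. Call the other components *blocks*.

A component with more than $k_0$ points contains $k_0+1$ points within distance $C_2k_0\varepsilon$ of one of them. The probability that such a component exists is at most $Cn(n\varepsilon^d)^{k_0}$. By (12) and $n\le c^{-\kappa_R}$, this tends to zero for a large fixed $k_0$. We discard this event, at a cost of $o(1)$ in every bound below.

Each remaining block satisfies the hypotheses of Lemma B.3. Its probabilities are bounded below because its size is bounded. Given the signs, its likelihood is a polynomial in the variables $\gamma_a\lambda_k$, $\gamma_b\lambda'_k$ and $c\theta_I$, with bounded degree and coefficients. To average over the signs, multiply by

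$$\prod_k\{1-\lambda_k\lambda'_k\theta_I\psi_I(\varepsilon k)/(2\bar\theta)\},$$

taken over the boundedly many relevant $k$, and integrate against uniform signs. A factor $\lambda_k\lambda'_k\theta_I$ from this product survives only against a monomial that contains both $\gamma_a\lambda_k$ and $\gamma_b\lambda'_k$. It therefore comes with a factor $\gamma_a\gamma_b=\bar\theta c$. So the coefficient of $\theta_I^l$ is $O(c^l)$.

**Step 5: Indistinguishability.** Let $N_I$ be the number of blocks in $I$. Put $\Lambda=nh^d$ in Cases I and III, and $\Lambda=n^2h^d\varepsilon^d$ in Case II. The $l$th factorial moment of $N_I$ is at most $(C\Lambda)^l$. In Case II this holds because distinct blocks contain disjoint linked pairs.

The quantity $c^2\Lambda h^{-d/R}$ has order $n/n_R(c)$ in Cases I and III, and order $\{n/n_R(c)\}^2$ in Case II. Hence

$$
h^{-d}(c^2\Lambda)^R\to0.\tag{14}
$$

Squared Hellinger distance is subadditive over cubes. By Lemma B.3, its expectation over the covariates is at most $Cc^{2R}\sum_I\mathbb E N_I^R$.

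In Cases I and II, $\mathbb EN_I^R\le C(\Lambda+\Lambda^R)$, and $h^{-d}c^{2R}$ is bounded because $s\ge d/(2R)$. The $\Lambda^R$ term is handled by (14). For the other term,

$$h^{-d}c^{2R}\Lambda=(h^{-d}c^{2R})^{1-1/R}\{h^{-d}(c^2\Lambda)^R\}^{1/R}\to0.$$

In Case III, each block likelihood is affine in $\theta_I$, so the two mixtures coincide on any cube with $N_I<R$. Since $\mathbb E[N_I^R\mathbf1\{N_I\ge R\}]\le C\Lambda^R$, (14) again suffices.

Let $\mathbb P^i$ and $\mathbb E^i$ refer to the mixture under prior $i$. In all cases, the laws of the observed data satisfy

$$
\mathrm{TV}(\mathbb P^0,\mathbb P^1)\to0.\tag{15}
$$

**Step 6: Individual errors cannot be located.** The expected total variation distance between the posterior and the prior of $\theta_I$ equals the prior mean of the distance between $p_{\theta_I}$ and its mixture. By Lemma B.3, this is at most $C(c^2\Lambda)^{1/2}+o(1)$, which tends to zero uniformly in $I$.

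Let $\ell^i_j=\nu^i_j(|\theta|\ge1)$. On the plateau of $I$ we have $u=\theta_I$. Together with (11), this gives, for $i=0,1$,

$$
\frac1m\sum_{l=1}^m\mathbb E^i\Big|\mathbb P^i(l\in\mathcal H_0\mid\text{data})-\ell^i_{g(X_{n+l})}\Big|=O(\eta)+o(1).\tag{16}
$$

**Step 7: The profile under prior 0.** Let $f$ be $\theta^r$, or $\mathbf1\{|\theta|<1\}$, or a function in the bounded-Lipschitz unit ball. The integral $\int_{\mathcal X_j}f(u)\,dQ$ is a sum of $h^{-d}$ independent terms of size $O(h^d)$, so it concentrates at its mean.

By (11) and Lemma B.2, that mean is $\pi_j\int f\,d\nu_j+O(\eta)+o(1)$. For $f=\theta^r$, the region outside the plateaus contributes $O(\eta)$. This is because $|u|\le|\theta_I|$ on $I$, and the $r$th moments of the $\nu_j^0$ are bounded uniformly in $\eta$.

The concentration is uniform over the bounded-Lipschitz ball, which is compact on $[-\bar\theta,\bar\theta]$. So with prior probability $1-o(1)$, the drawn law is within $O(\eta)$ of the profile in bounded-Lipschitz distance and in $r$th moment. Also, under $\mathbb P^0$,

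$$
|\mathcal H_1|/m=\sum_j\pi_jq_j+O(\eta)+o_P(1).\tag{17}
$$

**Step 8: Conclusion.** Take any procedure as in the theorem. Let $\chi_j$ be the fraction of candidates in stratum $j$ that it selects, and put

$$\tilde\chi=\chi\,\mathbf1\Big\{\sum_j\pi_j\chi_j\ge\sqrt\eta\Big\}.$$

The fraction of candidates in stratum $j$ tends to $\pi_j$. Conditioning on the data and using (16) under prior 1, we obtain

$$\alpha+o(1)\ge\mathbb E^1\frac{|\mathcal S\cap\mathcal H_0|}{|\mathcal S|\vee1}\ge\mathbb E^1F_{\ell^1}(\tilde\chi)-O(\sqrt\eta)-o(1).$$

Since $\ell^1\ge\ell_r-2\eta$, (15) gives

$$\mathbb E^0F_{\ell_r}(\tilde\chi)\le\alpha+O(\sqrt\eta)+o(1).$$

By (4) and (7), for every fixed $w$,

$$\mathbb E^0G_w(\chi)\le\Phi(\ell_r,w,\alpha)+O(\sqrt\eta)+o(1).$$

The average yield under prior 0 is $\mathbb E^0G_{\mathbf1}(\chi)+o(1)$. By (16) and (17), the average power is $\mathbb E^0G_{w^*}(\chi)+O(\eta)+o(1)$.

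By Step 7, for each large $n$ some law in $\mathcal P$ lies within $O(\eta)$ of the profile and has yield at most $\mathrm{Yield}_r^*+O(\sqrt\eta)$. The same holds for power. Letting $\eta\to0$ sufficiently slowly with $n$ produces the required sequences. ∎

### B.6 Proof of Proposition 4.5

We first show that $\ell_r(\nu)-\ell_\infty(\nu)\asymp1/r$ for each $\nu=\nu_j$. Let $\mathsf T_l$ and $\mathsf U_l$ be the Chebyshev polynomials of the first and second kinds.

**Upper bound.** We use the Chebyshev–Markov–Stieltjes inequality (Akhiezer, 1965, Section 2.5). If $\nu'$ shares the first $r$ moments of $\nu$, their distribution functions at $x$, and their left limits, differ by at most

$$\inf\Big\{\int f^2d\nu:\ \deg f\le r/2,\ |f(x)|=1\Big\}.$$

Let $\nu$ be supported in $[-\bar\theta,\bar\theta]$ with $\bar\theta\ge1$, and let $x=\pm1$. Take $f(\theta)=\mathsf T_l(y)/(ly)$, where $y=(\theta-x)/(2\bar\theta)$ and $l$ is the largest odd integer at most $r/2+1$. On the support, $|f|\le\min\{1,1/(l|y|)\}$. Since the density is bounded, $\int f^2d\nu\le C/r$.

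**Lower bound.** The function $\operatorname{sgn}\mathsf U_{r+1}$ is orthogonal on $[-1,1]$ to all polynomials of degree at most $r$ (the classical Korkin–Zolotarev identity). Its sign changes are at $\cos(i\vartheta)$, where $\vartheta=\pi/(r+2)$. The identity

$$\cos i\vartheta-\cos(i+1)\vartheta=\tan(\vartheta/2)\{\sin i\vartheta+\sin(i+1)\vartheta\}$$

gives, by telescoping,

$$\Big|\int_0^1\operatorname{sgn}\mathsf U_{r+1}\Big|=\tan\frac{\pi}{2r+4}.$$

Rescale this sign function to a small fixed interval centered at $1$, and add a small fixed multiple of it, with the appropriate sign, to the density of $\nu$. The first $r$ moments are unchanged, and the mass of $\{|\theta|\ge1\}$ increases by at least a constant times $1/r$.

**Transfer to $\Phi$.** Write $\Phi_r=\Phi(\ell_r,w,\alpha)$. By (7), $\Phi_\infty-\Phi_r\le C/r$.

For the reverse bound, let $\eta=\min_j\{\ell_r(\nu_j)-\ell_\infty(\nu_j)\}$, and let $\chi$ be feasible for $\ell_r$ with value $y$. Then $\mathbb P(\chi\ne0)\ge y$, so $\mathbb EF_{\ell_\infty}(\chi)\le\alpha-\eta y$. Replace $\chi$ by $\mathbf1$ with probability $\eta y$. The result is feasible for $\ell_\infty$ and has value $y+\eta y(1-y)$. Letting $y\to\Phi_r\in[\alpha,\Phi_\infty]$ gives $\Phi_\infty-\Phi_r\ge\eta\alpha(1-\Phi_\infty)$. ∎

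### B.7 Proof of Proposition 4.6

Let $N=n+\lceil n\sqrt m\rceil$. Then $n^2/N\to0$, and the candidates set aside form a vanishing fraction of the pool.

The proof of Lemma 4.2 uses the covariate law only through (5), at the scales $h$, $\varepsilon$, $1$ and the histogram bandwidth. Step 3 of that proof shows that $vc^{-2}h^{-d(1-1/r)}\le C$. Since $r\ge2$, each of these scales $t$ therefore satisfies $t^{-d}\le Cn^2c^2$.

Each cube thus contains at least $c^{-2}/C$ of the $N$ points in expectation. This is at least a positive power of $n$, because $n\le n_{r+2}(c)$. Apply Bernstein's inequality to the entries of the local polynomial Gram matrices, and take a union bound over cubes. It follows that $\hat Q$ satisfies (5), with larger fixed constants, with probability $1-o(1)$. The procedure uses the value of $C_0$ that corresponds to these constants.

Condition on the unordered set of $N$ covariates. The reference covariates are a sample from it without replacement. So the reference data are within total variation distance $n^2/N$ of an i.i.d. sample with covariate law $\hat Q$. The arguments of Sections B.2 and B.3 therefore apply with $\hat Q$ as the population, up to an error probability of $o(1)$.

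By Hoeffding's inequality, the stratum masses and unreliable fractions under $\hat Q$ and $Q$ differ by $o_P(1)$, uniformly over the model. This gives $\mathrm{FDR}\le\alpha+o(1)$ for the remaining candidates.

Along a sequence with profile $\boldsymbol\nu$, the variables $u(X)^r$ are uniformly integrable. The first $r$ stratum moments under $\hat Q$ therefore converge in probability to those of the profile. The attainment argument in Section B.3 completes the proof. ∎
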